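# Debiasing Trained Models Without Knowing the Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is unbiased within some subgroups can be biased within others. Alabdulmohsin and Lucic (2021) proved that this is unavoidable for deterministic classifiers, although their own debiasing rule is randomized. We ask how well a randomized rule can do when the subgroups are chosen after it is deployed. We prove that the impossibility survives randomization, with the reciprocal of the golden ratio as the sharp constant. We also determine the worst-case bias of every rule, up to an absolute factor, from two marginal distributions. Finally, we give a post-processing algorithm that attains the optimal tradeoff between error and bias over *all* partitions at the rate $\tilde O(N^{-1/2})$, which is minimax optimal up to logarithmic factors.

## 1 Introduction

**Background.** Statistical parity is often required within subgroups, such as the departments of a university or the branches of a bank. Whether it holds depends on how the population is divided, as Simpson's paradox shows. The person who debiases a model seldom knows which division an auditor will use.

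Let $\mathcal X$ be an instance space with distribution $p$. Let $\mathbf y\in\{0,1\}$ be the label, $\mathbf s\in\{0,1\}$ the sensitive attribute, and $g(x)=p(\mathbf s=1\mid \mathbf x=x)$. A *rule* $h:\mathcal X\to[0,1]$ predicts the positive class with probability $h(x)$.

**Definition 1 (Hidden Bias).** A partition into $K$ subgroups is given by measurable weights $w_1,\dots,w_K\ge0$ that sum to one. The instance $x$ is assigned to subgroup $\boldsymbol\pi=k$ with probability $w_k(x)$. Writing $C$ for covariance, let
$$B_K(h)=\sup_{w_1,\dots,w_K}\mathbb E\,\big|C\big(h(\mathbf x),g(\mathbf x)\mid\boldsymbol\pi\big)\big|,\qquad B(h)=\sup_K B_K(h).$$
We call $B(h)$ the *hidden bias* of $h$.

All coins are independent given $\mathbf x$, so this covariance is also the covariance between the binary prediction and $\mathbf s$ within a subgroup. Fractional weights only serve to split atoms. If $p$ is atomless, Lyapunov's convexity theorem shows that ordinary partitions give the same value.

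The quantity $B_2$ comes from Proposition 2 of Alabdulmohsin and Lucic (2021), which gives
$$B_2(h)\ \ge\ \tfrac12\,\mathbb E|g-\mathbb Eg|\cdot\min\{\mathbb Eh,\,1-\mathbb Eh\}\qquad\text{for } h:\mathcal X\to\{0,1\}.\tag{1}$$
They conclude that the subgroups must be known in advance. Their proof uses the fact that a binary $h$ stays away from every $\beta\in(0,1)$. It gives nothing for a rule that tosses a fair coin wherever $g(x)\ne\mathbb Eg$. Since the same paper shows that randomization is needed for optimal debiasing, it is natural to ask: *how small can the hidden bias of a randomized rule be, and which rule is the most accurate at a given level of hidden bias?*

Write $D(h)=\min_c\mathbb E|h-c|$ and $\varphi=(1+\sqrt5)/2$. Our answer has three parts.

1. The optimal tradeoff can be learned from $2N$ unlabeled instances, up to $\tilde O(N^{-1/2})$ in both error and bias. There is no restriction on the number or complexity of the subgroups.
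2. Every rule satisfies $B(h)\ge\varphi^{-1}D(h)D(g)$, and the constant is sharp. For deterministic rules the sharp constant is $1$.
3. Up to a factor of $2\varphi^3<8.5$, the hidden bias depends only on the separate distributions of $h(\mathbf x)$ and $g(\mathbf x)$. Changing *who* receives which prediction cannot reduce it by more than this factor.

**Remark.** Hidden bias is one statistical criterion, and a demanding one, since it counts partitions that may have no social meaning. Our results concern this criterion and binary sensitive attributes only.

## 2 Related Work

Earlier work falls into three groups, according to what is known about the subgroups.

In the first group, the subgroups are given. This includes post-processing (Hardt et al., 2016; Alabdulmohsin and Lucic, 2021; Xian and Zhao, 2024), the reduction of Agarwal et al. (2018), and conditional parity for a specified conditioning variable (Ghassemi et al., 2024). We borrow projected SGD on dual variables from Alabdulmohsin and Lucic, and the mixing of Lagrangian solutions from Agarwal et al.

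In the second group, the subgroups range over a prescribed class (Kearns et al., 2018; Hébert-Johnson et al., 2018), and the sample size grows with the complexity of that class. Gopalan et al. (2022) express multicalibration through the same average of absolute conditional covariances. However, they use the label in place of $\mathbf s$ and seek one partition that makes the average small.

In the third group, the subgroups are arbitrary. Krishnaswamy et al. (2021) give guarantees for all subgroups, but on accuracy. Lechner et al. (2021) show that every nonconstant binary classifier violates parity under some shift of the distribution. For a fixed distribution, the strongest previous bound we know is (1), which first appeared in Alabdulmohsin (2020).

Without the absolute value, optimizing a conditional covariance is a known problem in information design (Rochet and Vila, 1994; Rayo and Segal, 2010). Kramkov and Xu (2019, Lemma 3.1 and Theorem 3.2) describe its dual by monotone sets and, equivalently, by constraints on pairs of points. Our Theorem 1 and Lemma 1 are two-sided versions of that duality, and the idea is theirs. We prove them by the supergradient argument familiar from persuasion (Dworczak and Kolotilin, 2024). Our contribution lies in the inequalities and the learning guarantee.

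## 3 Near-Optimal Algorithm for Hidden Bias

**Notation.** Let $\eta(x)=p(\mathbf y=1\mid\mathbf x=x)$. The error of a rule is $\operatorname{err}(h)=\mathbb E\eta-\mathbb E[(2\eta-1)h]$, and
$$\operatorname{err}^\star(\epsilon)=\inf\{\operatorname{err}(h):B(h)\le\epsilon\},$$
where $h$ ranges over all measurable rules. A trained model supplies a score $f:\mathcal X\to[-1,1]$ that estimates $2\eta-1$. We write $z=(u,v)$ for a value of $(h,g)$.

**Algorithm.** A good rule may have to use both randomization and $g$.

**Example 1.** Let $\mathcal X=\{-1,0,1\}$ with $p(0)=q<1/3$ and $p(\pm1)=(1-q)/2$. Let $g=\mathbb I\{x=0\}$, $\eta=\mathbb I\{x\ge0\}$ and $\epsilon=q(1-q)/2$. The rule $h(x)=(1+x)/2$ has $B(h)\le\epsilon$ and error $q/2$. Under the same budget, every rule that depends only on $\eta$ has error at least $(1-q)^2/4$, and every deterministic rule has error at least $(1-3q)/2$. As $q\to0$, these three values tend to $0$, $1/4$ and $1/2$. Section 5 verifies the claims.

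To control all partitions at once, we use a certificate. If $g$ has mean $m$ in a subgroup, the covariance there is the mean of $(h-a)(g-m)$ for *any* constant $a$. We let this constant depend on $m$ and on the sign of the covariance. For bounded functions $a,b:[0,1]\to\mathbb R$, define
$$\xi_{a,b}(u,v)=\sup_{m\in[0,1]}\max\big\{(u-a(m))(v-m),\ (b(m)-u)(v-m)\big\}.$$
In every subgroup, the absolute covariance is at most the mean of $\xi_{a,b}(h,g)$. Hence
$$B(h)\le\mathbb E\,\xi_{a,b}(h,g).\tag{2}$$
The right side is an ordinary expectation, and it is jointly convex in $(h,a,b)$. Theorem 1 shows that the best certificate loses nothing.

We represent $a$ and $b$ on a binary tree. Given $N\ge2$, let $L=\lceil\frac12\log_2N\rceil$ and $M=2^L$. Attach parameters $\alpha_I,\beta_I\in[-1,1]$ to each dyadic interval $I\subseteq[0,1]$ of length at least $1/M$. Denote the parameter vector by $\theta$ and the box of such vectors by $\Theta$. For a *leaf* $J$, meaning a dyadic interval of length $1/M$, put $a_J=\sum_{I\supseteq J}\alpha_I$ and $b_J=\sum_{I\supseteq J}\beta_I$. Define
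$$\xi_\theta(u,v)=\max_{J}\ \max_{m\text{ an endpoint of }J}\ \max\big\{(u-a_J)(v-m),\ (b_J-u)(v-m)\big\},$$
$$\ell_\lambda(\theta;x)=\min_{u\in[0,1]}\big\{\lambda\,\xi_\theta(u,g(x))-(1-\lambda)f(x)\,u\big\}.\tag{3}$$

> **Algorithm 1.**
>
> **Input:** $f$, $g$, $\epsilon\in[0,1]$, $\delta\in(0,1)$, and independent training and validation samples of $N$ fresh instances each. Set
> $$\Delta=(L+2)\sqrt{2\log\big(5(M+1)/\delta\big)/N}.$$
>
> **Training:** For each $\lambda\in\{0,1/M,\dots,1\}$:
> 1. Start at $\theta_1=0$. On the $t$-th training instance, take a subgradient step on $\ell_\lambda(\,\cdot\,;x_t)$ with learning rate $\sqrt{2/N}$, and project onto $\Theta$.
> 2. Let $\bar\theta_\lambda$ be the average of $\theta_1,\dots,\theta_N$. Let $h_\lambda(x)$ be the smallest minimizer in (3) at $\bar\theta_\lambda$.
>
> **Validation:** Let $\hat c_\lambda$ and $\hat G_\lambda$ be the validation averages of $\xi_{\bar\theta_\lambda}(h_\lambda,g)$ and $fh_\lambda$. Choose a probability vector $\omega$ that maximizes $\sum_\lambda\omega_\lambda\hat G_\lambda$ subject to $\sum_\lambda\omega_\lambda\hat c_\lambda\le\epsilon+4\Delta$. If none is feasible, output a constant rule.
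>
> **Prediction:** Use $\hat h=\sum_\lambda\omega_\lambda h_\lambda$.

Problem (3) is a linear program with two variables and $O(M)$ constraints, and its dual solution gives a subgradient. The running time is therefore polynomial in $N$.

## 4 Theoretical Analysis

We first show that the certificate is exact.

**Theorem 1 (Duality).** *For every rule, $B(h)=\inf_{a,b}\mathbb E\,\xi_{a,b}(h,g)$, where $a:[0,1]\to[0,1]$ is nonincreasing and $b:[0,1]\to[0,1]$ is nondecreasing.*

*Proof.* See Appendix A. Hidden bias is concave in the distribution, and we construct $a$ and $b$ from a supergradient. ∎

Monotone functions have small norm on the tree. This is why the next bound has no term for the complexity of the subgroups.

**Theorem 2 (Correctness and Excess Risk).** *With probability at least $1-\delta$, simultaneously for all $\epsilon\in[0,1]$, Algorithm 1 satisfies*
$$B(\hat h)\le\epsilon+5\Delta,\qquad \operatorname{err}(\hat h)\le\operatorname{err}^\star(\epsilon)+5\Delta+\mathbb E|2\eta-1-f|.$$

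*Proof.* See Appendix B.1. Each $h_\lambda$ nearly minimizes a weighted sum of error and bias over all rules. The minimax theorem then supplies a mixture that is good for both. ∎

If $\mathbf s$ is a feature, then $g$ is known. Otherwise, suppose an estimate satisfies $\mathbb E|\hat g-g|\le\kappa$. By (5) below, running the algorithm with $\hat g$ and budget $\min\{1,\epsilon+\kappa\}$ preserves the error bound and adds at most $2\kappa$ to the bias bound.

**Proposition 1 (Optimal Rate).** *Let $\epsilon=1/8$ and $t=1/(100\sqrt N)$. For every procedure that receives $\eta$, $g$ and $2N$ instances, there is a distribution under which, with probability at least $1/3$, its output has $B(\hat h)>\epsilon+t$ or $\operatorname{err}(\hat h)>\operatorname{err}^\star(\epsilon)+t$.*

The proof is in Appendix B.2.

**Impossibility.** Next, we show that randomization does not remove the obstruction in (1).

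**Theorem 3.** *Let $h$ be any rule.*

- *(a) $B(h)\ge\varphi^{-1}D(h)D(g)$.*
- *(b) If $h$ or $g$ takes values in $\{0,1\}$, then $B_2(h)\ge D(h)D(g)$.*
- *(c) $B_2(h)\ge\frac14\,\mathbb E|h-\mathbb Eh|\cdot\mathbb E|g-\mathbb Eg|$.*

*The constants in (a) and (b) cannot be increased.*

*Proof.* See Appendix C, and Section 5 for sharpness. For (a), we pair instances that lie on opposite sides of both medians and reduce the claim to an inequality about four points in the plane. ∎

For binary $h$ we have $D(h)=\min\{\mathbb Eh,1-\mathbb Eh\}$, and $D(g)\ge\frac12\mathbb E|g-\mathbb Eg|$ always holds. So (b) implies (1) and can be twice as large. Part (c) shows that two subgroups already suffice to expose a randomized rule.

Part (a) also bounds the cost of meeting the budget exactly. Replacing $h$ by its median removes all bias and adds at most $D(h)\le\varphi B(h)/D(g)$ to the error. Since $\operatorname{err}^\star$ is convex and nonincreasing, it is therefore $\varphi/D(g)$-Lipschitz when $D(g)>0$. For $\epsilon\ge5\Delta$, running the algorithm with budget $\epsilon-5\Delta$ gives $B(\hat h)\le\epsilon$ at an additional error of at most $5\varphi\Delta/D(g)$.

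**The Size of Hidden Bias.** Let $Q_h$ be the quantile function of $h(\mathbf x)$, and let $W_h(t)=Q_h(1-t)-Q_h(t)$. Define $W_g$ in the same way, and put
$$T(h)=\int_0^{1/2}W_h(t)\,W_g(t)\,dt.$$
This quantity ignores the dependence between $h$ and $g$.

**Theorem 4.** *For every rule,*
$$\frac{T(h)}{2\varphi^3}\ \le\ B(h)\ \le\ T(h).\tag{4}$$
*Moreover, some mixture $h'$ of two threshold rules on $\eta$, with random tie-breaking, satisfies $\operatorname{err}(h')\le\operatorname{err}(h)$ and $B(h')\le2\varphi^3B(h)$.*

*Proof.* See Appendix D. The upper bound decomposes $h$ into level sets. The lower bound applies the four-point inequality at every quantile. ∎

When the subgroups are known, using the sensitive attribute can reduce bias to zero. When they are unknown, Theorem 4 limits the reduction at equal accuracy to a constant factor. Example 1 shows that this factor can still have a large effect on the error at a fixed budget.

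Finally, we compare arbitrary partitions with the binary ones in (1).

**Proposition 2.** *Every rule satisfies $B(h)\le64\,B_2(h)\log\big(e/B_2(h)\big)$, where the right side is zero if $B_2(h)=0$. The logarithm cannot be replaced by a function of smaller order.*

The inequality is proved in Appendix E, and the matching example is in the next section.

## 5 Examples

We report no experiments. The following exact calculations establish the sharpness claims.

**The Golden Ratio.** Let $(h,g)$ be uniform on the four points
$$(1,\varphi^{-1}),\quad(\varphi^{-2},1),\quad(0,\varphi^{-2}),\quad(\varphi^{-1},0).$$
Since $1-\varphi^{-1}=\varphi^{-2}$ and $\varphi^{-1}-\varphi^{-2}=\varphi^{-3}$, all six pairs satisfy $|u-u'||v-v'|=\varphi^{-3}$. Thus the constant $r^2=\varphi^{-3}/4$ satisfies (6) below, and Appendix A.3 gives $B(h)\le\varphi^{-3}/4$. On the other hand, $D(h)=D(g)=1/(2\varphi)$. So Theorem 3(a) holds with equality. Here $T(h)=(1+\varphi^{-6})/4=2\sqrt5\,B(h)$, so the constant $2\varphi^3=4+2\sqrt5$ in (4) cannot be lowered below $2\sqrt5$.

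**Deterministic Rules.** Let $h=g$ be binary with mean $q\le1/2$. The law of total variance gives $B(h)=B_2(h)=q(1-q)$, while $D(h)=T(h)=q$. Taking $q=1/2$ gives equality in Theorem 3(b). Letting $q\to0$ shows that the upper bound in (4) is sharp.

**Many Subgroups.** For $j=1,\dots,n$, give mass $4^{j-n-1}$ to each of $(2^{-j},0)$ and $(0,2^{-j})$. Put the remaining mass at the origin. The subgroup formed by the $j$-th pair contributes $4^{-n}/8$. Hence $B(h)\ge n4^{-n}/8$ and $B_2(h)\ge4^{-n}/8$.

With $c=4^{-n}/3$, we have $p(h>s)\le c/s^2$. Every weight function $w$ therefore satisfies
$$\mathbb E[wh]\le\int_0^\infty\min\{\mathbb Ew,\,c/s^2\}\,ds=2\sqrt{c\,\mathbb Ew},$$
and likewise for $g$. Since $hg=0$, a subgroup contributes $\mathbb E[wh]\,\mathbb E[wg]/\mathbb Ew\le4c$. So $B_2(h)\le8c$ and $B(h)/B_2(h)\ge3n/64$, while $\log(e/B_2(h))=\Theta(n)$.

**Verification of Example 1.** For $h=(1+x)/2$, a subgroup in which $g$ has mean $m$ has absolute covariance at most $m(1-m)/2$. Concavity gives $B(h)\le\epsilon$.

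Suppose $h$ depends only on $\eta$, and let $d=h(1)-h(-1)$. The subgroup $\{-1,0\}$ contributes $|d|\,q(1-q)/(1+q)$, which forces $d\le(1+q)/2$. The error is at least $(1-d)(1-q)/2\ge(1-q)^2/4$.

Suppose $h$ is binary, and let $n$ be the mass of the smaller decision class within $\{g=0\}$. The partition into $\{h=g\}$ and $\{h\ne g\}$ has bias at least $qn/(q+n)$. This forces $n\le q$, so the error is at least $(1-q)/2-q$. The argument remains valid if each instance is replaced by a continuum.

## 6 Conclusion

If the features carry information about the sensitive attribute, only constant rules have zero hidden bias, with or without randomization. The best rule at any positive budget can nevertheless be learned at nearly the parametric rate. Two constants remain undetermined. We do not know whether $1/4$ is optimal in Theorem 3(c), and the optimal constant in the lower bound of (4) lies between $2\sqrt5$ and $4+2\sqrt5$.

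## A Proof of Theorem 1

### A.1 Reduction to Finitely Many Values

By the triangle inequality, $B$ is convex in $h$. In any subgroup, $|C(h,g-g')|$ is at most the mean of $|g-g'|$, because $h$ differs from its mean by at most one. The same holds with the roles exchanged. Displaying the dependence on $g$, we obtain
$$|B(h;g)-B(h';g')|\le\mathbb E|h-h'|+\mathbb E|g-g'|.\tag{5}$$

Round $h$ and $g$ down to multiples of $1/n$. This changes $B$ by at most $2/n$, and changes $D$ and $W$ by at most $1/n$. It changes $\xi_{a,b}(h,g)$ by at most $2/n$, uniformly over $[0,1]$-valued $a,b$. It therefore suffices to prove Theorem 1, Theorem 3(a) and the lower bound in (4) when $\mathbf z=(h(\mathbf x),g(\mathbf x))$ has finite support $Z$.

### A.2 A Supergradient

**Lemma 1.** *There is a function $r:Z\to[0,\infty)$ with $\mathbb E\,r(\mathbf z)^2=B(h)$ such that, for all $z,z'\in Z$ and $t\in(0,1)$,*
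$$|u-u'|\,|v-v'|\le\frac{r(z)^2}{1-t}+\frac{r(z')^2}{t}.\tag{6}$$
*Equivalently,*
$$|u-u'|\,|v-v'|\le\big(r(z)+r(z')\big)^2.\tag{7}$$

*Proof.* For a nonnegative measure $\mu$ on $Z$, let $H(\mu)$ be the supremum of $\sum_k\mu_k(Z)\,|C_k|$ over finite decompositions $\mu=\sum_k\mu_k$. Here $C_k$ is the covariance of the two coordinates under the normalized $\mu_k$. Let $\mu_0$ be the law of $\mathbf z$. Replacing each $w_k$ by $\mathbb E[w_k\mid\mathbf z]$ shows that $H(\mu_0)=B(h)$.

The function $H$ is finite, positively homogeneous and superadditive, hence concave. It has a supergradient $\psi$ at $\mu_0$, which is interior to the orthant:
$$H(\mu)\le H(\mu_0)+\langle\psi,\mu-\mu_0\rangle.$$
Taking $\mu=0$ and $\mu=2\mu_0$ gives $H(\mu_0)=\langle\psi,\mu_0\rangle$. So $H(\mu)\le\langle\psi,\mu\rangle$ for all $\mu$, and in particular $\psi\ge0$.

Set $r=\sqrt\psi$. The measure $t\delta_z+(1-t)\delta_{z'}$ has covariance $t(1-t)(u-u')(v-v')$, which gives (6). Taking the infimum over $t$ gives (7). ∎

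### A.3 Construction of the Certificate

Let $r$ be any function satisfying (6). Define
$$a(m)=\max\Big(\{0\}\cup\Big\{u-\frac{r(z)^2}{v-m}:\ z\in Z,\ v>m\Big\}\Big).$$
This function is nonincreasing and takes values in $[0,1]$. We claim that $(u-a(m))(v-m)\le r(z)^2$ for all $z\in Z$ and all $m$.

The claim is immediate when $v\ge m$. Consider a point $z'$ with $v'<m$. For any $z$ with $v>m$, taking $t=(m-v')/(v-v')$ in (6) gives
$$u-\frac{r(z)^2}{v-m}\le u'+\frac{r(z')^2}{m-v'}.$$
The right side is also nonnegative, so it is at least $a(m)$. This is the claim for $z'$.

Apply the same construction to the points $(1-u,v)$, call the result $\tilde a$, and set $b=1-\tilde a$. Then $\xi_{a,b}\le r^2$ on $Z$, so (2) gives $B(h)\le\mathbb E\,\xi_{a,b}\le\mathbb E\,r^2$. With $r$ from Lemma 1, equality holds throughout. ∎

## B Proofs of Theorem 2 and Proposition 1

### B.1 Upper Bound

**Properties of the loss.** The expressions defining $\xi_\theta$ are affine in $m$, so the maximum over the endpoints of a leaf equals the maximum over the whole leaf. The argument for (2) therefore gives $B(h)\le\mathbb E\,\xi_\theta(h,g)$ for all $h$ and $\theta$. On $\Theta$ we have $0\le\xi_\theta\le L+2$, where the lower bound follows by taking $m=v$.

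The function $\xi_\theta(u,v)$ is a maximum of affine functions of $(u,\theta)$. Each involves $L+1$ coordinates of $\theta$, with coefficients in $[-1,1]$. Minimizing over $u$ preserves convexity and the Lipschitz constant. So $\ell_\lambda(\,\cdot\,;x)$ is convex and $\sqrt{L+1}$-Lipschitz.

**Approximation.** Let $a,b$ be as in Theorem 1, and write $m_I$ for the left endpoint of $I$. Set $\alpha_{[0,1]}=a(0)$, and $\alpha_I=a(m_I)-a(m_{I'})$ when $I$ has parent $I'$. By monotonicity, $\sum_I|\alpha_I|\le1$ on each level, and hence $\sum_I\alpha_I^2\le1$ on each level. Define $\beta_I$ from $b$ in the same way.

The resulting $\theta$ lies in $\Theta_0=\{\theta\in\Theta:\|\theta\|_2^2\le2(L+1)\}$. It has $a_J=a(m_J)$ and $b_J=b(m_J)$, so $\xi_\theta\le\xi_{a,b}+1/M$.

Let $F_\lambda(\theta)=\mathbb E\,\ell_\lambda(\theta;\mathbf x)$, and let $\theta^\star_\lambda$ minimize $F_\lambda$ over $\Theta_0$. Choosing $u=h(x)$ in (3) and applying Theorem 1, we obtain for every rule $h$
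$$F_\lambda(\theta^\star_\lambda)\le\lambda B(h)-(1-\lambda)\mathbb E[fh]+1/M.\tag{8}$$

**Optimization.** For convex $K$-Lipschitz losses, $N$ projected subgradient steps from zero with learning rate $\alpha$ have regret at most $\|\theta\|_2^2/(2\alpha)+\alpha NK^2/2$ against any feasible $\theta$ (Zinkevich, 2003). Thus
$$\frac1N\sum_{t=1}^N\big(\ell_\lambda(\theta_t;x_t)-\ell_\lambda(\theta_\lambda^\star;x_t)\big)\le(L+1)\sqrt{2/N}\le\Delta.$$
Each summand has absolute value at most $L+2$ and conditional mean $F_\lambda(\theta_t)-F_\lambda(\theta^\star_\lambda)$. Put $\delta'=\delta/(5(M+1))$. By the Azuma–Hoeffding and Jensen inequalities, with probability at least $1-\delta'$,
$$F_\lambda(\bar\theta_\lambda)\le F_\lambda(\theta^\star_\lambda)+2\Delta.\tag{9}$$

Let $c_\lambda=\mathbb E\,\xi_{\bar\theta_\lambda}(h_\lambda,g)$ and $G_\lambda=\mathbb E[fh_\lambda]$. By Hoeffding's inequality, each is within $\Delta$ of its validation estimate with probability at least $1-2\delta'$. With probability at least $1-\delta$, these bounds and (9) hold for all $\lambda$ in the grid. We work on this event, which does not depend on $\epsilon$.

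**Mixing.** Let $G^\star=\sup\{\mathbb E[fh]:B(h)\le\epsilon\}$. Since $F_\lambda(\bar\theta_\lambda)=\lambda c_\lambda-(1-\lambda)G_\lambda$, inequalities (8) and (9) give
$$\lambda(c_\lambda-\epsilon)+(1-\lambda)(G^\star-G_\lambda)\le2\Delta+1/M.$$
We have $|c_\lambda-\epsilon|\le L+2$ and $|G^\star-G_\lambda|\le1$. So for any $\lambda'\in[0,1]$, the nearest grid point $\lambda$ satisfies
$$\lambda'(c_\lambda-\epsilon)+(1-\lambda')(G^\star-G_\lambda)\le2\Delta+\frac{L+5}{2M}\le3\Delta.$$
By the minimax theorem, some probability vector $\omega^\circ$ has $\sum\omega^\circ_\lambda c_\lambda\le\epsilon+3\Delta$ and $\sum\omega^\circ_\lambda G_\lambda\ge G^\star-3\Delta$.

This vector is feasible in the validation step. The selected $\omega$ therefore has $\sum\omega_\lambda c_\lambda\le\epsilon+5\Delta$ and $\mathbb E[f\hat h]\ge G^\star-5\Delta$. Convexity gives $B(\hat h)\le\sum\omega_\lambda c_\lambda$, which is the bias bound. For any $h$ with $B(h)\le\epsilon$,
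$$\operatorname{err}(\hat h)-\operatorname{err}(h)=\mathbb E[(2\eta-1)(h-\hat h)]\le5\Delta+\mathbb E|2\eta-1-f|.\qquad∎$$

### B.2 Lower Bound

Let $\mathcal X=\{0,1\}$ and $g(x)=\eta(x)=x$. Let $q=p(1)$ be either $q_0=1/4$ or $q_1=1/4+1/(8\sqrt N)$. A rule with $d=h(1)-h(0)$ has $B(h)=q(1-q)|d|$. Its error is at least $q(1-d)$, with equality when $h(0)=0$. Hence $\operatorname{err}^\star(\epsilon)=q(1-d_q)$, where $d_q=\epsilon/(q(1-q))<1$.

Success under $q_0$ requires $d\ge d_{q_0}-4t$. Success under $q_1$ requires $d\le d_{q_1}+16t/3$. These conditions are incompatible, because
$$d_{q_0}-d_{q_1}\ge16\epsilon\,(q_1-q_0)(1-q_0-q_1)\ge\frac{3}{32\sqrt N}>\frac{28t}{3}.$$
The Kullback–Leibler divergence between the two sample distributions is at most $2N(q_1-q_0)^2/(q_0(1-q_0))=1/6$. By Pinsker's inequality, the two failure probabilities sum to at least $1-\sqrt{1/12}>2/3$. ∎

## C Proof of Theorem 3

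### C.1 A Four-Point Inequality

Let $r$ satisfy (7). To a pair $(z,z')$ of points in $Z$, associate
$$U=\frac{|u-u'|}2,\qquad V=\frac{|v-v'|}2,\qquad R=\sqrt{\frac{r(z)^2+r(z')^2}{2}}.$$

**Lemma 2.** *Any two pairs $(z_1,z_1')$ and $(z_2,z_2')$ satisfy $U_iV_i\le R_i^2$ and*
$$|U_1V_2-U_2V_1|\le(R_1+R_2)^2,\qquad U_1V_2+U_2V_1\le\frac{\sqrt5}2(R_1+R_2)^2.$$

*Proof.* Let $\bar r_i=(r(z_i)+r(z_i'))/2$, so that $\bar r_i\le R_i$. By (7), $U_iV_i\le\bar r_i^2\le R_i^2$.

Write $A(u,v)=uv$. Expanding gives the identity
$$A(z_1-z_2')+A(z_1'-z_2)-A(z_1-z_2)-A(z_1'-z_2')=(u_1-u_1')(v_2-v_2')+(u_2-u_2')(v_1-v_1').$$
The right side has absolute value at least $4|U_1V_2-U_2V_1|$. Applying (7) to each term on the left bounds that absolute value by $4R_1^2+4R_2^2+8\bar r_1\bar r_2\le4(R_1+R_2)^2$. This proves the first displayed bound. For the second,
$$(U_1V_2+U_2V_1)^2=(U_1V_2-U_2V_1)^2+4U_1V_1U_2V_2\le(R_1+R_2)^4+4R_1^2R_2^2\le\tfrac54(R_1+R_2)^4.\qquad∎$$

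### C.2 Part (a)

**Two pairs.** Give two pairs weights $\alpha$ and $\beta=1-\alpha$, and let $S=\alpha R_1^2+\beta R_2^2$. By Lemma 2,
$$\begin{aligned}(\alpha U_1+\beta U_2)(\alpha V_1+\beta V_2)&\le S-\alpha\beta(R_1^2+R_2^2)+\tfrac{\sqrt5}2\,\alpha\beta(R_1+R_2)^2\\&\le S+\tfrac{\sqrt5-1}2\,\alpha\beta(R_1+R_2)^2\ \le\ \varphi S.\end{aligned}\tag{10}$$
The last step uses $S-\alpha\beta(R_1+R_2)^2=(\alpha R_1-\beta R_2)^2\ge0$.

**Pairing the population.** Take $r$ from Lemma 1. Let $m_h,m_g$ be medians of $h,g$. Let $\boldsymbol\sigma,\boldsymbol\tau\in\{-1,1\}$ be the signs of $h-m_h$ and $g-m_g$, with ties broken at random so that both signs have mean zero. Then $(\boldsymbol\sigma,\boldsymbol\tau)$ and $(-\boldsymbol\sigma,-\boldsymbol\tau)$ have the same law. We can therefore couple two copies of $(\mathbf z,\boldsymbol\sigma,\boldsymbol\tau)$ so that both of their signs are opposite.

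The resulting random pair straddles both medians. Thus $2U=|u-m_h|+|u'-m_h|$, and similarly for $V$. It follows that
$$\mathbb EU=D(h),\qquad\mathbb EV=D(g),\qquad\mathbb ER^2=B(h).$$

**Reduction to two pairs.** The distributions $\nu$ on $Z\times Z$ with $\mathbb E_\nu U=D(h)$ form a polytope, obtained from a simplex by one linear constraint. Each vertex is supported on at most two pairs. By (10), each vertex satisfies $D(h)\,\mathbb E_\nu V\le\varphi\,\mathbb E_\nu R^2$. This inequality is linear in $\nu$, so it holds on the whole polytope. Applied to our coupling, it gives $D(h)D(g)\le\varphi B(h)$. ∎

### C.3 Part (b)

We adapt the partition used for (1) by moving its threshold. By symmetry, assume $h$ is binary, with mean $q\in(0,1)$. Let $c$ be a median of $g$ under the equal mixture of $p(\cdot\mid h=0)$ and $p(\cdot\mid h=1)$. Let $\boldsymbol\tau$ be the sign of $g-c$, with ties broken so that it has mean zero under this mixture.

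Take the two subgroups $\boldsymbol\pi=(2h-1)\boldsymbol\tau\in\{-1,1\}$. By the choice of $c$, the variable $\boldsymbol\pi$ is independent of $h$. So $h$ has mean $q$ in both subgroups, and
$$B_2(h)\ge\mathbb E\big[\boldsymbol\pi\,C(h,g\mid\boldsymbol\pi)\big]=\mathbb E\big[\boldsymbol\pi(h-q)(g-c)\big]=\mathbb E\big[|h-q|\,|g-c|\big]\ge D(h)D(g).\qquad∎$$

### C.4 Part (c)

Let $\tilde h=h-\mathbb Eh$ and $\tilde g=g-\mathbb Eg$, and assume neither vanishes almost surely. Put $c=C(h,g)$, so that $|c|\le B_2(h)$. Consider the convex, centrally symmetric set
$$P=\big\{(\mathbb E[\zeta\tilde h],\,\mathbb E[\zeta\tilde g]):\ \zeta:\mathcal X\to[-1,1]\big\}.$$
If $\zeta$ yields the point $(s,t)\ne(0,0)$, the partition with weights $(1\pm\zeta)/2$ satisfies
$$\mathbb E\,C(h,g\mid\boldsymbol\pi)=c-\frac{st}{1-(\mathbb E\zeta)^2}$$
by the law of total covariance. The fraction therefore lies in $[c-B_2(h),\,c+B_2(h)]$. This interval contains zero, so it also contains $st$.

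Fix $M_+>B_2(h)+c$ and $M_->B_2(h)-c$. The set $P$ is disjoint from the convex sets $\{s>0,\ st\ge M_+\}$ and $\{s>0,\ st\le-M_-\}$. Separate it from each by a line. Neither line is parallel to an axis, since $P$ is symmetric and lies in neither axis. By symmetry of $P$, there are $\kappa,\mu>0$ such that
$$|\kappa s+t/\kappa|\le2\sqrt{M_+},\qquad|\mu s-t/\mu|\le2\sqrt{M_-}\qquad\text{on }P.$$
Solving for $s$ and $t$ and applying Cauchy–Schwarz gives
$$\mathbb E|\tilde h|=\max_P|s|\le2\sqrt{\frac{M_++M_-}{\kappa^2+\mu^2}},\qquad\mathbb E|\tilde g|=\max_P|t|\le2\sqrt{\frac{M_++M_-}{\kappa^{-2}+\mu^{-2}}}.$$
Since $(\kappa^2+\mu^2)(\kappa^{-2}+\mu^{-2})\ge4$, the product is at most $2(M_++M_-)$. Let $M_++M_-$ decrease to $2B_2(h)$. ∎

## D Proof of Theorem 4

**Lower bound.** Assume finite support and take $r$ from Lemma 1. Let $z_h:(0,1)\to Z$ list the points in increasing order of their first coordinate, each on an interval whose length is its probability. Define $z_g$ using the second coordinate.

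For $t<1/2$, apply Lemma 2 to the pairs $(z_h(t),z_h(1-t))$ and $(z_g(t),z_g(1-t))$. Adding its two displayed bounds gives $4U_1V_2\le(2+\sqrt5)(R_1+R_2)^2$. So for almost every $t$,
$$W_h(t)W_g(t)=4U_1V_2\le2\varphi^3(R_1^2+R_2^2).$$
Each $R_i^2$ integrates to $B(h)/2$ over $(0,1/2)$. Hence $T(h)\le2\varphi^3B(h)$.

**Upper bound.** Let $\Psi(q)=\int_0^qW_g(t)\,dt$ for $q\in[0,1]$. This function is concave and symmetric about $1/2$. We first show that $B(1_A)\le\Psi(p(A))$ for every set $A$.

Fix a partition. Suppose subgroup $k$ has mass $n_k$ inside $A$ and $n_k'$ outside it. Its contribution is $c_k=n_kn_k'/(n_k+n_k')$ times the absolute difference between the means of $g$ on these two parts. Since $c_k\le\min\{n_k,n_k'\}$, we can scale the weights of each part down to mass $c_k$.

Add up the scaled parts with the larger mean to obtain $w_+$, and those with the smaller mean to obtain $w_-$. Both take values in $[0,1]$ and have mean $c=\sum_kc_k\le\min\{p(A),1-p(A)\}$. The bias of the partition is
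$$\mathbb E[w_+g]-\mathbb E[w_-g]\le\int_0^c\big(Q_g(1-t)-Q_g(t)\big)\,dt\le\Psi(p(A)).$$

For a general rule, write $h=\int_0^1\mathbb I\{h>s\}\,ds$ and $q_s=p(h>s)$. The triangle inequality gives
$$B(h)\le\int_0^1\Psi(q_s)\,ds=\int_0^{1/2}W_g(t)\int_0^1\mathbb I\{t<q_s\le1-t\}\,ds\,dt=T(h).\tag{11}$$
The last equality holds because $t<q_s\le1-t$ exactly when $Q_h(t)\le s<Q_h(1-t)$.

**Threshold rules.** Let $h^q$ accept the fraction $q$ of the population with the largest $\eta$, breaking ties at random. By (11) and Jensen's inequality, $B(h^q)\le\Psi(q)$.

The function $\Gamma(q)=\mathbb E[(2\eta-1)h^q]$ is continuous, and $\mathbb E[(2\eta-1)h]\le\int_0^1\Gamma(q_s)\,ds$. The point $\big(T(h),\int_0^1\Gamma(q_s)\,ds\big)$ lies in the convex hull of the compact plane curve $q\mapsto(\Psi(q),\Gamma(q))$. Move it vertically to the upper boundary of the hull, where it is a convex combination of two points of the curve. The corresponding mixture $h'$ has $\operatorname{err}(h')\le\operatorname{err}(h)$ and $B(h')\le T(h)\le2\varphi^3B(h)$. ∎

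## E Proof of Proposition 2

Fix $t\in(0,1/2)$. Consider the upper and lower tails of mass $t$ of $h$, and those of $g$, splitting atoms as needed. Let $w$ be half the sum of their four weight functions. Then $0\le w\le1$ and $\mathbb Ew=2t$.

The distribution $p'=wp/(2t)$ gives mass at least $1/4$ to each tail. So $\mathbb E_{p'}|h-c|\ge W_h(t)/4$ for every $c$, and likewise for $g$. By Theorem 3(c), the value of $B_2$ under $p'$ is at least $W_h(t)W_g(t)/64$.

A subgroup with weight $w_k$ under $p'$ is a subgroup with weight $ww_k$ under $p$, and its contribution is multiplied by $2t$. Under $p$, any single subgroup contributes at most $B_2(h)$. Summing over the two subgroups gives $2t\,W_h(t)W_g(t)/64\le2B_2(h)$.

Since also $W_hW_g\le1$, Theorem 4 yields
$$B(h)\le64\int_0^1\min\{1,\,B_2(h)/t\}\,dt=64\,B_2(h)\log\frac{e}{B_2(h)}.\qquad∎$$
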